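# Worst-Case Complexity of Quadratic Spline Solution Paths in the Number and Spacing of the Knots

Claude

*Autonomous unpublished manuscript*

The efficient global approximation (EGA) of Yuan and Zou replaces a loss function by a quadratic spline with $M$ knots and follows the resulting piecewise linear $\ell_1$-regularized path. We determine how fast the number of pieces can grow as the spline is refined. For fixed numbers $n\ge3$ of observations and $p$ of predictors, and a uniquely defined path, the worst case has exact order $M^{\min(p+1,\lceil n/2\rceil)}$. It is attained on a fixed data set by splines, tailored to the data, that approximate the logistic loss at the optimal rate $M^{-3}$. We then show how knot spacing controls this growth. For a fixed nondegenerate logistic data set, penalties bounded away from zero, a small uniform error $\epsilon$, and knots at least $h$ apart, the path has $O\{M(1+\sqrt\epsilon/h)\}$ pieces. For small $h$ and $M^{-3}\lesssim\epsilon\le M^{-2}$, the smaller of the two bounds is attained on suitable data. At the optimal rate, and for almost every design, a linear number of pieces is guaranteed exactly when the required spacing is at least of order $M^{-3/2}$.

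KEY WORDS: Free-knot spline; $\ell_1$-regularization; LARS; Logistic regression; Path complexity.

## 1. INTRODUCTION

Suppose that training data $(\mathbf x_1,y_1),\ldots,(\mathbf x_n,y_n)$, with $\mathbf x_i\in\mathbb R^p$, are fitted by a linear predictor. Write $\theta=(\beta_0,\beta')'$, $\bar{\mathbf x}_i=(1,\mathbf x_i')'$, and $\eta_i=\bar{\mathbf x}_i'\theta$. The $\ell_1$-regularized solution path of a convex loss $L$ is

$$\theta(\lambda)=\arg\min_\theta\,[L_n(\theta)+\lambda\|\beta\|_{\ell_1}],\qquad L_n(\theta)=\frac1n\sum_{i=1}^nL(y_i,\eta_i).\tag{1}$$

It is piecewise linear for squared error loss (Efron et al. 2004) and for several piecewise quadratic losses (Rosset and Zhu 2007). It is curved for the logistic loss

$$L(y,\eta)=-y\eta+b(\eta),\qquad b(\eta)=\ln[1+\exp(\eta)].\tag{2}$$

Yuan and Zou (2009) proposed substituting for $L(y,\cdot)$ a convex, continuously differentiable quadratic spline $\tilde L(y,\cdot)$ with $M$ knots. The resulting EGA path $\tilde\theta(\lambda)$ is piecewise linear. Their generalized Lasso algorithm computes it exactly, starting a new step whenever the active set changes or a fitted value reaches a knot. They bounded the path error in terms of the loss error, which can be made $O(M^{-3})$ for (2), and they chose the knots by minimizing the largest loss error. They observed that more knots bring more steps, but did not quantify this side of the trade-off. One might expect about $nM$ knot crossings.

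Earlier worst-case results hold the loss fixed and let the data grow. Mairal and Yu (2012) showed that the Lasso path has at most $(3^p+1)/2$ segments and that this number is attained. Exponentially long paths also occur for the support vector machine (Gärtner, Jaggi, and Maria 2012) and for parametric network flows (Zadeh 1973; Disser and Skutella 2018). Random perturbation of the design makes the Lasso path polynomially long (Li and Singer 2018; Sharma 2026). Ndiaye et al. (2019) bounded the size of a grid in $\lambda$ that achieves a given accuracy. We know of no earlier sharp result for the regime created by the EGA method, in which the data stay fixed and the loss is refined.

In this article we settle the worst case in that regime. The number of pieces can be of order $M^{\min(p+1,\lceil n/2\rceil)}$ and no larger. For $p\ge2$ and $n\ge4$, the corresponding order for the number of changes in the selected model is $M^{\min(p,\lfloor n/2\rfloor)}$. Both orders occur for data-dependent splines that approximate (2) at the optimal rate. Accuracy alone therefore cannot lower the exponents. What does lower them is a separation between knots comparable to the square root of the loss error.

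Section 2 gives the exponents, and Section 3 treats the spacing of the knots. Section 4 contains closing remarks. Proofs are in the Appendix.

## 2. DEPENDENCE ON THE NUMBER OF KNOTS

Fix $\lambda_0>0$ and consider the path for $\lambda\ge\lambda_0$. A value $\lambda>\lambda_0$ is a *breakpoint* if $\tilde\theta$ is affine in no neighborhood of it. It is a *transition point* if the sign vector of $\tilde\beta$ is constant in no neighborhood of it. Let $N$ and $N_0$ count the breakpoints and the transition points. An algorithm that produces one segment per step needs at least $N$ steps. Put

$$e=\min(p+1,\lceil n/2\rceil),\qquad e_0=\min(p,\lfloor n/2\rfloor).\tag{3}$$

### 2.1 Upper Bound

**Theorem 1.** Suppose that each $\tilde L(y_i,\cdot)$ is a convex quadratic spline with at most $M$ knots, and that $\tilde\theta(\lambda)$ is uniquely defined for every $\lambda\ge\lambda_0$. Then

$$N\le3^{n+p}(2nM+1)^{e},\qquad N_0\le4p\,3^{n+p}(2nM+1)^{e_0}.$$

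The term $n/2$ has a simple source. A small active set confines the fitted values to a low-dimensional space, and a large one does the same to the residuals. Either vector essentially determines which piece of the spline each observation uses.

### 2.2 Lower Bound for Logistic Regression

From now on $L$ is the logistic loss, $\sigma=b'$, and $\tilde L(y,\eta)=-y\eta+\tilde b(\eta)$. Let $\mathbb X$ be the design matrix, with columns $\mathbb X_j$. Call a data set *regular* if:

- both responses 0 and 1 occur, and
- whenever $\mathbf r\perp\mathbf 1$ and $\max_j|\mathbb X_j'\mathbf r|>0$, the columns attaining this maximum, together with $\mathbf 1$, are linearly independent.

The second condition makes the coefficients unique whenever the fitted values are. It holds if $(\mathbf 1,\mathbb X)$ has full column rank. It also holds for almost every design when $p\ge n$, by the general position argument of Tibshirani (2013) applied to the centered columns.

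Fix any $T$ larger than the supremum of $|\bar{\mathbf x}_i'\theta(\lambda)|$ over $i$ and $\lambda\ge\lambda_0$. Let $\mathcal S(M,\epsilon,h)$ be the class of convex quadratic splines $\tilde b$ that have at most $M$ knots, any two at least $h$ apart, are strictly convex on $[-T,T]$, and satisfy

$$\sup_{|\eta|\le T}|\tilde b(\eta)-b(\eta)|\le\epsilon.\tag{4}$$

The smallest attainable $\epsilon$ is of order $M^{-3}$. Throughout, $c$ and $C$ are positive constants that may depend on the data, $\lambda_0$, and $T$, but not on $M$, $\epsilon$, or $h$.

**Theorem 2.**

(a) For every $n\ge3$ and $p\ge1$, there are a regular data set and a $\lambda_0>0$ such that, for all large $M$, some $\tilde b\in\mathcal S(M,CM^{-3},0)$ gives $N\ge cM^{e}$.

(b) For every $n\ge4$ and $p\ge2$, there are a regular data set and a $\lambda_0>0$ such that, for all large $M$, some $\tilde b\in\mathcal S(M,CM^{-3},0)$ makes a single predictor enter and leave the model at least $cM^{e_0}$ times.

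Thus both exponents in Theorem 1 are exact. The data, and hence the exact path, do not change with $M$.

The designs in Theorem 2 are special because they must work with as few observations as possible. In large samples no special design is needed.

**Theorem 3.** Let the observations be independent copies of $(\mathbf X,Y)$, where $\mathbf X$ has a finite mean and an everywhere positive density on $\mathbb R^p$, and $Y$ follows a logistic model with all slopes nonzero. With probability one, for every sufficiently large $n$ there is a $\lambda_0>0$ such that, for all large $M$, some $\tilde b\in\mathcal S(M,CM^{-3},0)$ gives $N\ge cM^{p+1}$. The spline depends on the sample.

### 2.3 Example: Three Observations

The mechanism is visible with one predictor taking the values $-1,0,1$. Suppose that the spline has curvature $w$ near each of the three current fitted values. As the slope changes by $v_1$, the change $v_2$ in the intercept is zero. The two outer observations balance each other like the arms of a Wheatstone bridge.

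Now add a small sawtooth $\phi$ with $m$ teeth to $\tilde b'$ near the third fitted value. The equation for the intercept becomes

$$3wv_2=-\phi(v_1+v_2).$$

The middle fitted value therefore oscillates $m$ times. Placing $m$ further knots within its range produces of order $m^2$ crossings.

The proofs connect such bridges in series, at a cost of one predictor and two observations for each extra factor of $m$. The multiplication of pieces under composition of sawtooth functions is familiar from deep networks (Montúfar et al. 2014; Telgarsky 2016). Here it must be realized inside a convex problem with one nearly logistic loss.

## 3. DEPENDENCE ON THE SPACING OF THE KNOTS

The splines in Section 2 have clustered knots. The next theorem limits the damage that a given amount of clustering can do.

**Theorem 4.** For every regular data set and $\lambda_0>0$, there is an $\epsilon_0>0$ with the following property. If $M\ge1$, $\epsilon\le\epsilon_0$, $h>0$, and $\tilde b\in\mathcal S(M,\epsilon,h)$, then the EGA path is unique for $\lambda\ge\lambda_0$, and

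$$N\le C\min\left\{M^{e},\ M\left(1+\frac{\sqrt\epsilon}{h}\right)\right\}.\tag{5}$$

No quantitative bound on $\tilde b''$ is assumed, from above or below. The error bound of Yuan and Zou (2009, thm. 1) says that the path error has size $O(\sqrt\epsilon)$. The main step toward (5) is to show that, for each sign pattern, the error also has total variation $O(M\sqrt\epsilon)$.

Let $\lambda_{\max}=\max_j|\mathbb X_j'(\mathbf y-\bar y\mathbf 1)|/n$ be the penalty at which the first predictor enters the exact path.

**Theorem 5.** In each of the following cases, the stated bound holds for some $\tilde b\in\mathcal S(M,\epsilon,h)$ whenever $M$ is large, $CM^{-3}\le\epsilon\le M^{-2}$, and $0<h\le c\sqrt\epsilon$.

(a) Take any regular data set with $n\ge3$ and $\lambda_0<\lambda_{\max}$. Suppose that only one predictor attains $\lambda_{\max}$, and that its $n$ values differ from one another and from their mean. Then

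$$N\ge cM\min\{M,\ (\sqrt\epsilon/h)^{1/2}\}.$$

(b) For each $p\ge2$, there are a regular data set with $n=2p+1$ and a $\lambda_0>0$ for which

$$N\ge c\min\{M^{p+1},\ M\sqrt\epsilon/h\}.$$

Part (b) matches (5) simultaneously in $M$, $\epsilon$, and $h$ over the stated range. The conditions on the data in part (a) hold for every nonconstant response with $n\ge3$ and almost every design. Combining part (a) with Theorem 4 gives a threshold.

**Corollary 1.** Under the conditions of Theorem 5(a), let $C_1$ be a sufficiently large constant and let $h_M>0$. Then $N=O(M)$ uniformly over $\mathcal S(M,C_1M^{-3},h_M)$ if and only if

$$\liminf_{M\to\infty}M^{3/2}h_M>0.$$

In particular, splines in this class with equally spaced knots on $[-T,T]$ give $O(M)$ pieces.

## 4. DISCUSSIONS

For fixed data, the cost of an EGA path depends on the ratio $\sqrt\epsilon/h$ as well as on $M$. When the spline is selected by minimizing its largest error, it is therefore sensible to keep the knots at least $\sqrt\epsilon$ apart. This does not affect the rate $M^{-3}$, and by Theorem 5 no constraint of smaller order guarantees linear growth at that rate.

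These are worst-case results for growing $M$, with constants that depend on the data. They do not conflict with the good performance reported for $M=2$, and we do not claim that the exact minimax spline has clustered knots. Two questions remain open. One is the exponent for a typical design when $n$ is comparable to $p$. The other is the exact dependence on $\sqrt\epsilon/h$ for a typical design, which lies between Theorem 5(a) and (5).

## APPENDIX: PROOFS OF THEOREMS

For a sign vector $s$ with support $\mathcal A$, write $\mathbb Z=(\mathbf 1,\mathbb X_{\mathcal A})$ and $\bar s=(0,s_{\mathcal A}')'$.

### A.1 Proof of Theorem 1

Let $\ell_i=\tilde L(y_i,\cdot)$, and discard any knot at which $\ell_i''$ does not jump. The knots, and the open intervals into which they cut the line, form at most $2M+1$ *cells*. The *state* of the path consists of its sign vector $s$ and the cell of each fitted value $\tilde\eta_i$. With $g_i=\ell_i'(\tilde\eta_i)$, the Karush–Kuhn–Tucker conditions are

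$$\mathbb Z'\mathbf g=-n\lambda\bar s,\qquad|\mathbb X_j'\mathbf g|\le n\lambda\quad(j\notin\mathcal A).\tag{A.1}$$

In a given state these conditions are linear in $(\lambda,\theta)$. As in Mairal and Yu (2012), the solutions in that state form a convex set, and its closure also consists of solutions. By uniqueness, this set is the graph of an affine function on an interval. Hence the path is continuous, and $N$ is at most the number of states visited.

Fix a sign vector that occurs, and let $d=|\mathcal A|+1$. The matrix $\mathbb Z$ has rank $d$. Indeed, if $\mathbb Zv=0$, then $\bar s'v=0$ by (A.1), and a small move along $v$ would give another solution. We use the standard fact that $K$ affine functions on a space of dimension $d$ have at most $(2K+1)^d$ sign patterns, zeros included.

The fitted vector lies in a space of dimension $d$. Comparing its entries with the knots shows that at most $(2nM+1)^d$ states have sign vector $s$.

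The vector $\mathbf g$ lies in $\{\mathbf g:\mathbb Z'\mathbf g\in\operatorname{span}(\bar s)\}$, which has dimension at most $n-d+1$. Compare $g_i$ with the values of $\ell_i'$ at the knots. The result determines the cell of $\tilde\eta_i$ up to three choices, because the only ambiguity is among an interval of zero curvature and its endpoints. So at most $3^n(2nM+1)^{n-d+1}$ states have sign vector $s$. Since $\min(d,n-d+1)\le e$, summing over $s$ proves the first bound.

At a transition point, continuity gives a $j\notin\mathcal A$ that is active together with $\mathcal A$ at points arbitrarily near. Thus $(\mathbb Z,\mathbb X_j)$ has rank $d+1\le p+1$, and $\mathbb X_j'\mathbf g=\pm n\lambda$. For fixed $s$, $j$, and sign, this confines $\mathbf g$ to a space of dimension $n-d$. The same count now has exponent $\min(d,n-d)\le e_0$. Each state contains at most two transition points, which proves the second bound. ∎

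### A.2 Two Lemmas for the Lower Bounds

The first lemma allows us to prescribe the curvature near selected points.

**Lemma 1.** Fix $a>0$ and a finite set of positive weights. Take at most $M/40$ points $t_i\in(-T,T)$, at least $a/M$ from one another and from $\pm T$, and give each a weight $w_i$ from the set. For large $M$ and $0<\rho\le c/M$, there is a quadratic spline $b_0$ with at most $M/2$ knots, at least $\rho$ apart, such that $c\le b_0''\le C$, $|b_0-b|\le C(M^{-3}+\rho^2)$ on $[-T,T]$, and

$$b_0'(t_i+u)=\sigma(t_i)+w_iu\qquad(|u|\le\rho).\tag{A.2}$$

*Proof.* Divide each gap between the points $t_i,\pm T$ into the fewest equal parts of length at most $40T/M$. All parts have length of order $1/M$. On each part, match $b$ and $b'$ at both ends by a quadratic spline with one knot at the midpoint. Continue the outermost quadratics beyond $\pm T$, and call the result $b_1$. This interpolation reproduces quadratics, so Taylor's formula gives $b_1-b=O(M^{-3})$ and $b_1''-b''=O(M^{-1})$ on $[-T,T]$.

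For a large constant $Q$, let $\psi$ equal $1$ on $[0,1]$, $-(3Q+1)/(2Q^2)$ on $(1,1+Q]$, $(Q+1)/(2Q^2)$ on $(1+Q,1+2Q]$, and zero elsewhere. Then $\int\psi=\int x\psi=0$. On each side of $t_i$, add

$$\{w_i-b_1''(t_i\pm)\}\,\psi(|\eta-t_i|/\rho)$$

to $b_1''$. The two moment conditions confine the change in $b_1$ to $|\eta-t_i|\le(1+2Q)\rho$, where it is $O(\rho^2)$. The curvature stays bounded away from zero when $Q$ is large, and (A.2) holds. There are at most $3M/10+2$ knots, and they are $\rho$ apart when $M\rho$ is small. ∎

Now take a regular data set and a point $\theta^*=\theta(\lambda^*)$ of the exact path, with $\lambda^*>\lambda_0$ and sign vector $s$. Suppose that $d-1\ge1$ predictors are active, that the optimality inequalities for the others are strict, and that the fitted values $t_i$ are distinct. For $\theta$ with the same support, put $u_i=\bar{\mathbf x}_i'(\theta-\theta^*)$.

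We say that $\theta^*$ carries a *chain of length $d$* if, after relabeling the observations, there are weights $w_i>0$ and linear coordinates $v_1,\ldots,v_d$ for $\theta-\theta^*$ such that

$$v_1=s'(\beta-\beta^*),\qquad\sum_{i=1}^nw_iu_i^2=\sum_{k=1}^dD_kv_k^2,\qquad u_k=\alpha_kv_k+\gamma_kv_{k+1}\quad(k\le d).\tag{A.3}$$

Here $v_{d+1}=0$, and $\alpha_1,\ldots,\alpha_d,\gamma_1,\ldots,\gamma_{d-1}$ must be nonzero. Necessarily $D_k>0$. The same weights and coefficients serve at all nearby points of the exact path.

**Lemma 2.** Suppose that $\theta^*$ carries a chain of length $d$, and that $b_0$ is a strictly convex quadratic spline satisfying (A.2) for all $i$, with $\rho\le c$. For every $m\ge1$, one can alter $b_0$ by at most $\rho^2$, within distance $\rho/2$ of $t_1,\ldots,t_d$, so that:

1. the spline stays strictly convex and gains at most $4dm$ knots, at least $c\rho/m^d$ apart;
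2. the EGA path has at least $m^d$ breakpoints at which $|\tilde\eta_i-t_i|<\rho$ for all $i$.

The constants are uniform over nearby points of the exact path.

*Proof.* We allow a different number $m_k\ge1$ of teeth at each level. The lemma is the case $m_k=m$.

*The sawtooth functions.* Let $\nu=\frac12\min(1,w_1,\ldots,w_n)$. Given $h_1>0$ and a small constant $\omega\in(0,1)$, define $a_k$ and $h_k$ by

$$a_k=2m_kh_k,\qquad a_{k+1}=\omega h_k.\tag{A.4}$$

Let $\phi_k$ vanish outside $[-a_k,a_k]$ and consist there of $m_k$ periods of length $4h_k$. Each period linearly interpolates the values $0,\nu h_k,0,-\nu h_k,0$ at equally spaced points. The primitive $\Phi_k$ is supported on $[-a_k,a_k]$, is bounded by $h_k^2$, and has $2m_k+2$ knots at least $h_k$ apart. Set

$$\tilde b(\eta)=b_0(\eta)+\sum_{k=1}^d\Phi_k(\eta-t_k).$$

We take $a_1$ to be a small constant multiple of $\rho$. Then $h_d\ge c\rho/\prod_km_k$, and assertion 1 follows.

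*The path.* As long as all $|u_i|<\rho$, equations (A.2) and (A.3) and the optimality of $\theta^*$ give

$$n\tilde L_n=\text{const}-n\lambda^*v_1+\frac12\sum_kD_kv_k^2+\sum_k\Phi_k(u_k).\tag{A.5}$$

The right side is strongly convex on all of $\mathbb R^d$. For fixed $v_1$, its minimizer over $v_2,\ldots,v_d$ is continuous in $v_1$ and satisfies

$$D_kv_k=-\gamma_{k-1}\phi_{k-1}(u_{k-1})-\alpha_k\phi_k(u_k)\qquad(2\le k\le d).\tag{A.6}$$

Hence $|v_k|\le Ch_{k-1}$ for $k\ge2$. With constants independent of $\omega$, it follows that

$$u_1=\alpha_1v_1+O(h_1),\qquad u_k=-\frac{\alpha_k\gamma_{k-1}}{D_k}\,\phi_{k-1}(u_{k-1})+O(h_k).\tag{A.7}$$

Let $v_1$ run over $[-Ca_1,Ca_1]$, so that $u_1$ crosses $[-a_1,a_1]$. Every $u_i$ is $O(a_1)$ and hence less than $\rho$ in absolute value, so (A.5) is valid along this curve. On the curve, the gradient of $\tilde L_n$ in the active coordinates is $-\lambda\bar s$ for some $\lambda$.

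The coefficients and residuals are within $O(\rho)$ of those at $\theta^*$. Therefore $\lambda>\lambda_0$, and both the signs and the strict inequalities persist. The curve is thus part of the EGA path. By uniqueness, $\lambda$ is a strictly monotone continuous function of $v_1$.

*Counting.* A *sweep* at level $k$ is a parameter interval on which $u_k$ goes from one end of $[-a_k,a_k]$ to the other. A *passage* at level $k$ is an interval on which $u_k$ goes between a peak of $\phi_k$ and an adjacent trough without leaving the segment that joins them. Every sweep contains $2m_k-1$ passages with disjoint interiors. To find them, take the first arrival at the far end of each segment and the last previous visit to its near end.

Since $h_{k+1}\le a_{k+1}=\omega h_k$, (A.7) shows that, for small $\omega$, the values of $u_{k+1}$ at the two ends of a passage at level $k$ lie on opposite sides of $[-a_{k+1},a_{k+1}]$. So every passage at level $k$ contains a sweep at level $k+1$. By induction, level $k$ has at least

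$$\prod_{l\le k}(2m_l-1)\tag{A.8}$$

passages with disjoint interiors.

During a passage at level $d-1$, the quantity $\phi_{d-1}(u_{d-1})$ is an affine function of $\theta$. By (A.6) with $k=d$, so is $\phi_d(u_d)$. The latter changes direction at least $2m_d$ times during the enclosed sweep, so the passage has at least $2m_d$ breakpoints in its interior. Altogether there are at least $\prod_km_k$ breakpoints. ∎

### A.3 Proof of Theorem 2

We construct a chain of length $d\ge2$ with $d-1$ predictors and any $n\ge2d-1$.

*Responses and fitted values.* Divide the observations into groups $G_1,\ldots,G_d$, with $k\in G_k$. Let $G_d=\{d\}$, let $G_k=\{k,k'\}$ for $2\le k<d$, and let $G_1$ contain the remaining $n-2d+3\ge2$ observations. Give one observation $o\in G_1\setminus\{1\}$ the response 0, and give all others the response 1. We choose distinct numbers $t_i$ and write $r_i=y_i-\sigma(t_i)$.

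Fix $t_*>0$ with $n\sigma(-t_*)<1/2$, and take $z_{d-1}=t_d>t_*$. For $k=d-1,\ldots,2$, put $t_k=z_k+1$, and take an unused value $t_{k'}$ slightly above $z_k$. Let $z_{k-1}$ be the mean of the $t_i$ over $G_k\cup\cdots\cup G_d$ with weights $r_i$. This is a weighted mean of $z_k$, $t_{k'}$, and $t_k$. If $t_{k'}$ is close enough to $z_k$, then

$$z_k<t_{k'}<z_{k-1}<t_k.\tag{A.9}$$

Put $t_1=z_1+1$, and give the other members of $G_1\setminus\{o\}$ unused values in $(t_*,z_1)$. Finally, define $t_o<0$ by $\sigma(t_o)=\sum_{i\ne o}r_i$. Then $\sum_ir_i=0$, and $r_it_i>0$ for every $i$.

*Design.* Given $v\in\mathbb R^d$, let $f_1$ be the affine function with slope $v_1$ and $f_1(z_1)=v_2$. For $2\le k<d$, let $f_k$ be affine with $f_k(z_{k-1})=v_k$ and $f_k(z_k)=v_{k+1}$. Put $f_d=f_{d-1}$. Define $\mathbf u\in\mathbb R^n$ by $u_i=f_k(t_i)$ for $i\in G_k$. That is,

$$u_i=\begin{cases}(t_i-z_1)v_1+v_2,&i\in G_1,\\[4pt]\dfrac{(t_i-z_k)v_k+(z_{k-1}-t_i)v_{k+1}}{z_{k-1}-z_k},&i\in G_k,\ 2\le k<d,\\[8pt]v_d,&i=d.\end{cases}\tag{A.10}$$

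These vectors form a space $E$ of dimension $d$. It contains $\mathbf 1$, for which $v_1=0$, and $\mathbf t$, for which $v_1=1$.

The affine function $f_{k+1}-f_k$ vanishes at $z_k$, so its $r$-weighted sum over $G_{k+1}\cup\cdots\cup G_d$ is zero. Telescoping gives

$$\mathbf r'\mathbf u=\sum_ir_if_1(t_i)=v_1\,\mathbf r'\mathbf t\qquad(\mathbf u\in E).\tag{A.11}$$

Choose $d-1$ vectors $\mathbf q_j$ that sum to zero and span a complement of $\mathbf 1$ in $\{\mathbf u\in E:v_1=0\}$. Put $\mathbb X_j=\mathbf t+\mathbf q_j$. These columns and $\mathbf 1$ form a basis of $E$, in which $v_1$ is the sum of the slopes.

The point with $\beta_0^*=0$ and all $\beta_j^*=1/(d-1)$ has fitted vector $\mathbf t$. By (A.11), it solves (1) at $\lambda^*=\mathbf r'\mathbf t/n>0$. Take $\lambda_0=\lambda^*/2$.

*Weights.* Put $w_i=r_i/t_i$ for $i\ge d$. For $k<d$, choose $w_k$ to cancel the term $v_kv_{k+1}$ in $\sum_{i\in G_k}w_iu_i^2$. By (A.9), (A.10), and the placement of $G_1$, observation $k$ contributes to this term with the opposite sign from every other member of its group. So $w_k>0$, and (A.3) holds.

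*Part (a).* Take $d=e$, and add zero columns if $p>d-1$. Apply Lemmas 1 and 2 with $\rho=M^{-3/2}$ and $m=\lfloor M/(8d)\rfloor$.

*Part (b).* Take $d=e_0$, so that $n\ge2d$, and construct the spline in the same way. Now $G_1\setminus\{1\}$ has at least two members. By (A.10), the entries $u_i$ with $i>d$ determine $v_1,v_2$ and then $v_3,\ldots,v_d$. Hence there is a vector $\xi$ with

$$\xi_1=\cdots=\xi_{d-1}=0,\qquad\xi_d=1,\qquad\sum_i\xi_iw_iu_i=0\quad(\mathbf u\in E).$$

In particular $\xi\notin E$, and $\xi'\mathbf r=\sum_i\xi_iw_it_i=0$. Add the predictor $\mathbb X_d=\mathbf t+\xi$, and then zero columns if $p>d$. The data remain regular.

Consider the curve of Lemma 2, computed without $\mathbb X_d$. Its residuals are $\tilde r_i=r_i-w_iu_i-\phi_i(u_i)$, where $\phi_i=0$ for $i>d$. Since $\mathbf t$ is the average of the active columns,

$$\mathbb X_d'\tilde{\mathbf r}=n\lambda-\phi_d(u_d).$$

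At a peak of $\phi_d$, conditions (A.1) hold for the enlarged problem with $\beta_d=0$, and the new inequality is strict. At a trough, the unique solution subject to $\beta_d=0$ violates (A.1), so $\tilde\beta_d\ne0$. The predictor therefore enters or leaves during every passage at level $d$. By (A.8), there are at least $m^d$ such passages. ∎

### A.4 Proof of Theorem 3

By Lemmas 1 and 2, it suffices to find a chain of length $d=p+1$. The strong law and convexity imply that, almost surely, the maximum likelihood estimate $\hat\theta$ exists for large $n$ and converges to the true parameter. Its slopes therefore eventually have the true signs $s$.

*Distinct fitted values.* Fix $n\ge2p+3$, the responses, and $i\ne j$. Consider the open set of designs for which no $p+1$ points lie on a hyperplane, $\hat\theta$ exists, and $\hat\beta\ne0$. On this set $(\mathbf x_i-\mathbf x_j)'\hat\beta$ is real analytic. We show that it vanishes on no open subset, so that its zeros form a null set.

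Among the other observations there are two, $k$ and $l$, with equal responses and different fitted values. An observation contributes $r\bar{\mathbf x}$ to the score, where $r=y-\sigma(\eta)$. With $\hat\theta$ held fixed, moving $\mathbf x$ in the direction $v$ changes this contribution at the rate

$$r\,(0,v')'-\sigma'(\eta)(\hat\beta'v)\,\bar{\mathbf x}.$$

Directions $v\perp\hat\beta$ generate the subspace orthogonal to both $(1,0,\ldots,0)'$ and $\hat\theta$. For $\hat\beta'v=1$, the inner products with these two vectors are proportional to $(1,\ \eta-r/\sigma'(\eta))$. For either response, the last entry is strictly increasing in $\eta$.

The derivative of the score with respect to $(\mathbf x_k,\mathbf x_l)$ is therefore surjective. By the implicit function theorem, we can move $\mathbf x_i$ along $\hat\beta$ and adjust $\mathbf x_k,\mathbf x_l$ so that $\hat\theta$ is unchanged. This changes $(\mathbf x_i-\mathbf x_j)'\hat\beta$, as required.

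By continuity, for small $\lambda^*>0$ the point $\theta(\lambda^*)$ has signs $s$ and distinct fitted values. Take $\lambda_0=\lambda^*/2$.

*Coordinates and weights.* Almost surely, $\bar{\mathbf x}_1,\ldots,\bar{\mathbf x}_d$ form a basis, and $\bar s=\sum_{k\le d}\zeta_k\bar{\mathbf x}_k$ with every $\zeta_k\ne0$. Put $v_k=\sum_{l=k}^d\zeta_lu_l$. Then $v_1=s'(\beta-\beta^*)$ and $u_k=(v_k-v_{k+1})/\zeta_k$. Let $H$ be the positive definite matrix of the form $\sum_kv_k^2$. It does not depend on $n$.

The infinite sample is almost surely dense in $\mathbb R^p$. Hence the convex cone generated by all the matrices $\bar{\mathbf x}_i\bar{\mathbf x}_i'$ is dense in the positive semidefinite cone, and so contains its interior. The vertices of a small simplex around $H$ are generated by finitely many observations. For large $n$, then, $H$ is interior to the cone generated by the first $n$.

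Subtracting a small multiple of $\sum_{i\le n}\bar{\mathbf x}_i\bar{\mathbf x}_i'$ leaves $H$ in that cone. Thus $H=\sum_{i\le n}w_i\bar{\mathbf x}_i\bar{\mathbf x}_i'$ with all $w_i>0$, which gives (A.3). ∎

### A.5 Proof of Theorem 4

We use the following result of Stewart (1989) and Todd (1990). If $B$ has full column rank, then $\|(B'WB)^{-1}B'W\|$ is bounded over all diagonal matrices $W$ with positive diagonal.

Let $\mathbb Z$ have full column rank and rows $\mathbf z_i'$, and let $\bar s\ne0$. For positive weights $w$, let $v(w)$ be the unique vector satisfying

$$\bar s'v=1,\qquad\sum_iw_i\mathbf z_i\mathbf z_i'v\in\operatorname{span}(\bar s).\tag{A.12}$$

**Lemma 3.** If $0<w_{\min}\le w_i\le1$ for all $i$, and the $\tilde w_i$ are arbitrary positive numbers, then

$$\|v(\tilde w)-v(w)\|\le C\sum_i\min(1,|\tilde w_i-w_i|)\,|\mathbf z_i'v(w)|,$$

where $C$ depends only on $\mathbb Z$, $\bar s$, and $w_{\min}$.

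*Proof.* Write $S$ for the sum on the right. Put $u_i=\mathbf z_i'v(w)$ and $F=\{i:\tilde w_i<w_i/2\}$. Then $|u_i|\le CS$ for $i\in F$.

By (A.12), the vector $\sum_{i\in F}w_iu_i\mathbf z_i$, whose norm is at most $CS$, lies in the span of $\bar s$ and the $\mathbf z_i$ with $i\notin F$. There are finitely many possible sets $F$. So this vector equals $\sum_{i\notin F}\zeta_i\mathbf z_i$ modulo $\bar s$, for some $|\zeta_i|\le CS$. Consequently

$$\sum_{i\notin F}(w_iu_i+\zeta_i)\mathbf z_i\in\operatorname{span}(\bar s).$$

Subtract this from (A.12) for $\tilde w$, and put $\Delta=v(\tilde w)-v(w)$. We obtain

$$\bar s'\Delta=0,\qquad\sum_i\tilde w_i\mathbf z_i(\mathbf z_i'\Delta+q_i)\in\operatorname{span}(\bar s),$$

where $q_i=u_i$ for $i\in F$, and $q_i=(1-w_i/\tilde w_i)u_i-\zeta_i/\tilde w_i$ otherwise.

For $i\notin F$ we have $|1-w_i/\tilde w_i|\le\min(1,\,2|\tilde w_i-w_i|/w_{\min})$. Hence all $|q_i|\le CS$. The last display says that $\Delta$ is the weighted least squares coefficient vector for the response $-\mathbf q$ over the subspace $\bar s^\perp$. The Stewart–Todd bound gives $\|\Delta\|\le CS$. ∎

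We now prove the theorem in four steps.

*Step 1: Reduction to finitely many smooth curves.* Let $\mathcal K\subset(-T,T)^n$ be the closure of the set of exact fitted vectors for $\lambda\ge\lambda_0$. Regard the objective in (1) as a convex function of the fitted vector, by minimizing the penalty over its representations. This function is uniformly strongly convex near $\mathcal K$, and the EGA objective is convex and within $\epsilon$ of it there.

For small $\epsilon$, the EGA fitted vector therefore exists and lies within $C\sqrt\epsilon$ of the exact one. Strict convexity of $\tilde b$ and regularity then give uniqueness. Theorem 1 supplies the bound $CM^e$. For the other bound, it suffices to count the states with a given sign vector $s\ne0$ for which $\mathbb Z$ has full rank.

Let $\vartheta(\tau)$ and $\tilde\vartheta(\tau)$ minimize $L_n$ and $\tilde L_n$ over the slice $\{\beta_{\mathcal A^c}=0,\ s'\beta=\tau\}$. Every EGA point with sign vector $s$ equals some $\tilde\vartheta(\tau)$. The set $\Gamma$ of $\tau$ for which $\vartheta(\tau)$ exists and has fitted vector in $\mathcal K$ is compact. By the implicit function theorem, $\Gamma$ is covered by the interiors of finitely many compact intervals $J$, near each of which $\vartheta$ is analytic and has fitted values in $(-T,T)$.

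For small $\epsilon$, every EGA point with sign vector $s$ has its $\tau$ in one of these intervals. Otherwise a sequence of exceptions with $\epsilon\to0$ would have a limit point with fitted vector in $\mathcal K$. By (4), that point would minimize $L_n$ on its slice, so its $\tau$ would belong to $\Gamma$, a contradiction.

Fix one interval $J$, and write $\eta_i(\tau)$ and $\tilde\eta_i(\tau)$ for the fitted values on the two curves. Strong convexity again gives $|\tilde\eta_i-\eta_i|\le C_2\sqrt\epsilon$ on $J$, for a constant $C_2\ge1$. Using analyticity, we subdivide $J$ finitely many times and assume that every $\eta_i$ is monotone on it.

*Step 2: Curvature between knots.* For small $\epsilon$, on every knot-free interval $I\subset[-T,T]$ of length $\delta$,

$$\sup_I|\tilde b''-b''|\le C\epsilon/\delta^2.\tag{A.13}$$

To see this, let $P$ be the Taylor polynomial of degree four of $b-\tilde b$ at the midpoint of $I$. Its cubic and quartic coefficients are those of $b$. Since $b'''$ and $b''''$ have no common zero, $\sup_I|P|\ge c\delta^4$. The remainder is $O(\delta^5)$, and its second derivative is $O(\delta^3)$.

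For $\delta$ at most a fixed $\delta_0$, it follows that $\sup_I|P|\le2\epsilon$ and $\delta^4\le C\epsilon$. Markov's inequality for polynomials then gives (A.13). For small $\epsilon$, the bound $\delta^4\le C\epsilon$ rules out a knot-free interval of length $\delta_0$, and hence any longer one.

For $|x|\le T$, let $R(x)$ be the supremum of $\min\{1,|\tilde b''(x')-b''(x)|\}$ over $|x'-x|\le C_2\sqrt\epsilon$, using both one-sided values at knots. Points within $C_2\sqrt\epsilon$ of a knot or of $\pm T$ contribute at most $CM\sqrt\epsilon$ to $\int R$. Every other point lies in a maximal knot-free interval of length $\delta\ge\sqrt\epsilon$, and there $R\le C\epsilon/\delta^2+C\sqrt\epsilon$. Summing over the at most $M+1$ such intervals gives

$$\int_{-T}^TR(x)\,dx\le CM\sqrt\epsilon.\tag{A.14}$$

*Step 3: Total variation.* The curve $\tilde\vartheta$ is continuous and piecewise linear. Differentiate the optimality equations on the slices. Except at finitely many $\tau$, the velocities of the two curves are $v(w)$ and $v(\tilde w)$, where $w_i=b''(\eta_i)$ and $\tilde w_i=\tilde b''(\tilde\eta_i)$. If $\tilde\eta_i$ rests at a knot, either one-sided value may be used.

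Lemma 3, the monotonicity of the $\eta_i$, and (A.14) show that each $\tilde\eta_k-\eta_k$ has total variation on $J$ at most

$$V:=C\sum_i\int_JR(\eta_i(\tau))\left|\frac{d\eta_i}{d\tau}\right|d\tau\le CM\sqrt\epsilon.$$

*Step 4: Counting states.* List in order the knots met by $\tilde\eta_i$, deleting immediate repetitions, and mark the time at which each entry is first reached. Successive entries are neighboring knots.

Suppose that $\eta_i$ is nondecreasing; the other case is symmetric. Each downward move in the list lowers $\tilde\eta_i-\eta_i$ by at least $h$, so there are at most $V/h$ downward moves. The upward moves exceed them by at most $M$. Over all $i$, there are thus at most $C(M+V/h)$ marks.

Between consecutive marks, each $\tilde\eta_i$ meets at most one knot, so at most $3^n$ states occur. Summing over the finitely many $J$ and $s$ proves (5). ∎

### A.6 Proof of Theorem 5

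In both parts, take $\rho=c\sqrt\epsilon$ with $c$ small. Then $\rho\le c/M$, and the total error $C(M^{-3}+\rho^2)$ of the constructions in Section A.2 is at most $\epsilon$.

*Part (a).* Let $x_1,\ldots,x_n$ be the values of the first predictor to enter, and let $s$ be its sign. At $\lambda_{\max}$ all the curvatures $b''(\eta_i)$ are equal. The initial velocity of $\eta_i$ is therefore a nonzero multiple of $x_i-\bar x$, and so is nonzero.

Hence there is a compact interval of penalties just below $\lambda_{\max}$, and above $\lambda_0$, with three properties. The other predictors satisfy strict optimality inequalities on it, no $d\eta_i/d\lambda$ vanishes on it, and the ranges of the $\eta_i$ over it are disjoint.

Relabel so that $x_2$ is neither the largest nor the smallest value. Choose $w_i>0$ with $\sum_iw_i(x_i-x_2)=0$. With $v_2=u_2$, we have $u_i=s(x_i-x_2)v_1+v_2$. So every point of this part of the path carries a chain of length 2.

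Put

$$m=\min\{\lfloor M/(40n)\rfloor,\ \lfloor(c\rho/h)^{1/2}\rfloor\}\ge1,\qquad K=\lfloor M/(40nm)\rfloor\ge1.$$

Take $K$ equally spaced penalties in the interval. Their $nK$ fitted values are at least $c/M$ apart. Apply Lemma 1 to all of these values, and then apply Lemma 2 at each of the $K$ points. The $\rho$-neighborhoods involved are disjoint, so the constructions do not interfere.

The resulting spline has at most $M/2+8mK\le M$ knots, at least $h$ apart. It gives $N\ge Km^2\ge cMm$, as claimed.

*Part (b).* Let $d=p+1\ge3$ and $n=2d-1$. We modify Section A.3 so that the first level remains balanced over an interval of constant length.

Construct $G_3,\ldots,G_d$ and $z_2$ as before, with $t_*\ge5$ large. Let $\mu$ be the sum of their residuals. Both $\mu$ and $\mu z_2$ tend to zero as $t_*\to\infty$.

For $x\in[0,1]$, define $x^+$ by $\sigma(x^+)=\sigma(x)+\mu$. The quantity $x\sigma(x)+x^+\sigma(x^+)$ is $2\mu+O(\mu^2)<\mu z_2$ at $x=0$, and exceeds $1>\mu z_2$ at $x=1$. Choose $x\in(0,1)$ at which it equals $\mu z_2$. Then $x<x^+<2$.

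Complete the data with $G_2=\{2,2'\}$ and $G_1=\{1,1'\}$, where

$$(y_2,t_2)=(0,x^+),\quad(y_{2'},t_{2'})=(1,-x),\quad(y_1,t_1)=(1,3),\quad(y_{1'},t_{1'})=(0,-3).$$

Put $z_1=0$. The choice of $x$ gives $\sum_{i\notin G_1}r_i=\sum_{i\notin G_1}r_it_i=0$. Define $E$ by (A.10). The telescoping argument now gives $\sum_{i\notin G_1}r_iu_i=0$ on $E$, and (A.11) holds with $\mathbf r'\mathbf t=6\sigma(-3)>0$.

Define the predictors, $\theta^*$, and $\lambda_0$ as before. For $2\le k<d$, choose positive weights on $G_k$ that cancel its cross term. This is possible on $G_2$ because $t_{2'}<z_1<t_2<z_2$. Take $w_d=1$.

Use the construction of Lemma 1, prescribing the curvature only at the $t_i$ with $i\notin G_1$. Choose the partition symmetric about zero, with $[2,4]$ divided into an even number of equal parts. Then $b_1'(\eta)+b_1'(-\eta)=1$ everywhere, and $b_0=b_1$ for $2\le|\eta|\le4$.

Choose $h_1\in[c\rho/2,c\rho]$ so that the knot spacing of $b_1$ on $[2,4]$ is an integer multiple of $h_1$. Put

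$$m_1=\lfloor M/(8d)\rfloor,\qquad m_2=\cdots=m_d=\min\{m_1,\ \lfloor(c\rho/h)^{1/(d-1)}\rfloor\}\ge1.$$

Add the sawtooth functions defined by (A.4), with $\nu$ also less than half the lower bound on $b_1''$. The knots of the first sawtooth lie on the lattice $3+h_1\mathbb Z$, where $\mathbb Z$ here denotes the integers, and so do the knots of $b_1$ in $[2,4]$. Also $h_d\ge c\rho/(m_2\cdots m_d)$, which is at least $h$ when the constant in the definition of $m_2$ is small. Finally, $a_1\le Mh_1$ is below any prescribed constant once $\rho/\sqrt\epsilon$ is small, because $\epsilon\le M^{-2}$. Thus $\tilde b\in\mathcal S(M,\epsilon,h)$.

Repeat the proof of Lemma 2, but in (A.5) keep $b_1$ for the two observations of $G_1$ instead of a quadratic. Their fitted values are $\eta_1=3+3v_1+v_2$ and $\eta_{1'}=-3-3v_1+v_2$. By symmetry, their contribution to the derivative in $v_2$ is

$$b_1'(\eta_1)-b_1'(-\eta_{1'})+\phi_1(u_1)=2\bar wv_2+\phi_1(u_1),$$

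where $\bar w\in[c,C]$ is an average of $b_1''$. Thus (A.6) and (A.7) still hold, except that $D_2$ now varies between two positive constants. The coefficient $D_d$ is still constant, since $d\ge3$.

Outside $G_1$, the $u_i$ depend only on $v_2,\ldots,v_d$, so they are $O(h_1)$ and lie within the range of (A.2). For $|v_1|\le Ca_1$, the smallness of $a_1$ keeps $\eta_1$ and $-\eta_{1'}$ in $(2,4)$, the slopes positive, and $\lambda>\lambda_0$. The curve is therefore part of the EGA path, and the counting argument applies unchanged. It gives

$$N\ge m_1m_2\cdots m_d\ge c\min\{M^d,\ M\sqrt\epsilon/h\}.$$

This completes the proof. ∎

## REFERENCES

Disser, Y., and Skutella, M. (2018), "The Simplex Algorithm Is NP-Mighty," *ACM Transactions on Algorithms*, 15; arXiv:1311.5935.

Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004), "Least Angle Regression," *The Annals of Statistics*, 32, 407–499.

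Gärtner, B., Jaggi, M., and Maria, C. (2012), "An Exponential Lower Bound on the Complexity of Regularization Paths," *Journal of Computational Geometry*, 3, 168–195.

Li, Y., and Singer, Y. (2018), "The Well Tempered Lasso," arXiv:1806.03190.

Mairal, J., and Yu, B. (2012), "Complexity Analysis of the Lasso Regularization Path," in *Proceedings of the 29th International Conference on Machine Learning*; arXiv:1205.0079.

Montúfar, G., Pascanu, R., Cho, K., and Bengio, Y. (2014), "On the Number of Linear Regions of Deep Neural Networks," in *Advances in Neural Information Processing Systems*, Vol. 27.

Ndiaye, E., Le, T., Fercoq, O., Salmon, J., and Takeuchi, I. (2019), "Safe Grid Search With Optimal Complexity," in *Proceedings of the 36th International Conference on Machine Learning*; arXiv:1810.05471.

Rosset, S., and Zhu, J. (2007), "Piecewise Linear Regularized Solution Paths," *The Annals of Statistics*, 35, 1012–1030.

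Sharma, D. (2026), "Computational Complexity of Data-Driven Configuration for Integer Programming, Clustering, and Learning Algorithms," arXiv:2611.41887.

Stewart, G. W. (1989), "On Scaled Projections and Pseudoinverses," *Linear Algebra and Its Applications*, 112, 189–193.

Telgarsky, M. (2016), "Benefits of Depth in Neural Networks," in *Proceedings of the 29th Conference on Learning Theory*.

Tibshirani, R. J. (2013), "The Lasso Problem and Uniqueness," *Electronic Journal of Statistics*, 7, 1456–1490.

Todd, M. J. (1990), "A Dantzig–Wolfe-Like Variant of Karmarkar's Interior-Point Linear Programming Algorithm," *Operations Research*, 38, 1006–1018.

Yuan, M., and Zou, H. (2009), "Efficient Global Approximation of Generalized Nonlinear $\ell_1$-Regularized Solution Paths and Its Applications," *Journal of the American Statistical Association*, 104, 1562–1574.

Zadeh, N. (1973), "A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms," *Mathematical Programming*, 5, 255–266.
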